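# How Many Oracle Errors Can a Bayesian or Markov Network Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many wrong answers of a conditional independence oracle the most robust network on $n$ vertices can tolerate while remaining uniquely identifiable. The known guarantees are all $O(2^n)$, the tolerance of the empty graph, although there are $\Theta(n^2 2^n)$ queries. We prove that no Markov or Bayesian network tolerates more than $O(n^{3/2}2^n)$ errors, so the tolerable fraction always vanishes. The empty graph is nevertheless far from optimal. For Markov networks, we show that the tolerance of the triangular torus is $n^{61/48+o(1)}2^n$, where the exponent comes from critical percolation. For Bayesian networks, we construct DAGs of bounded degree that tolerate $\Omega(n2^n)$ errors.

## 1 Introduction

Markov networks and Bayesian networks describe the conditional independencies of a distribution by an undirected graph and by a directed acyclic graph (DAG), respectively. In constraint-based structure learning, the graph is reconstructed from the outcomes of independence tests. A graph on $n$ vertices is described by $O(n^2)$ bits but determines the outcomes of $\binom n2 2^{n-2}$ tests, so one may hope to recover it even when many outcomes are wrong.

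Harviainen, Parviainen, and Sharma (2026) made this precise. They call a network *$k$-identifiable* if it can be recovered, up to Markov equivalence, from every oracle that makes at most $k$ errors. They show that some networks tolerate no errors and that the empty graph tolerates $2^{n-3}-1$. Their guarantee for Markov networks decreases as connectivity grows, and no DAG in their enumeration on five vertices does better than the empty one.

This suggests an extremal question: *how many errors can the best network tolerate?* In particular, can adding edges make a network substantially more robust than the empty graph? Can any network tolerate a constant fraction of errors, as a good error-correcting code does?

We first answer the second question negatively. Every Markov network and every Bayesian network can be changed in one edge so that only an $O(n^{-1/2})$ fraction of the answers change (Theorems 1 and 2). For DAGs, the main step is to show that d-separation obeys the sensitivity bound of monotone functions, although it is not monotone in the conditioning set.

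We then answer the first question positively. The largest $k$ for which the triangular lattice on a torus is $k$-identifiable is $n^{61/48+o(1)}2^n$ (Theorem 3). Deleting a random conditioning set from this graph is critical percolation, in which a single edge is unusually often the only link between two large components. The difficulty is that the torus must be far from *every* other graph, including graphs with no geometric structure. For Bayesian networks, we show that oriented bipartite expanders tolerate $\Omega(n2^n)$ errors (Theorem 4).

The best tolerable fraction of errors is therefore polynomially small, and polynomially larger than the $\Theta(n^{-2})$ of the empty graph. We do not determine its exact exponent.

**Related work.** Hyttinen et al. (2014) learn a graph by minimizing the weight of violated tests, and Wahl and Runge (2024) study distances that count differing separation statements. Faller and Janzing (2025) view graphs as error-correcting codes. Feigenbaum et al. (2023) bound the probability that a random set d-separates two vertices of a random DAG. To our knowledge, the largest possible tolerance has not been studied.

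Several of our tools are classical. The square-root bound on the sensitivity of monotone functions is standard (O'Donnell, 2014), and Alon et al. (2004) apply it to percolation on finite graphs. Dubiner and Zwick (1992) relate percolation to highly sensitive two-terminal networks. The gluing of percolation arms goes back to Kesten (1987), and second moments of the number of pivotal vertices appear, for example, in Garban et al. (2010).

## 2 Preliminaries

A *network* is an undirected graph or a DAG on a set $V$ of $n\ge 3$ vertices. A *query* is an unordered pair $x,y$ together with a set $S\subseteq V\setminus\{x,y\}$. There are $q=\binom n2 2^{n-2}$ queries, and each vertex is an endpoint of $2q/n$ of them. When the pair is clear from the context, we write $f_G(S)=0$ if $S$ (d-)separates $x$ and $y$ in $G$, and $f_G(S)=1$ otherwise. We abbreviate $S\cup\{b\}$ as $S+b$.

The distance $d(G,H)$ is the number of queries on which $G$ and $H$ disagree. Networks at distance zero are *equivalent*. Undirected graphs are equivalent only if they are equal. Two DAGs are equivalent exactly when they have the same skeleton and the same v-structures (Verma and Pearl, 1990).

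Let $\delta(G)$ be the distance from $G$ to the nearest non-equivalent network of the same kind. Following Harviainen et al. (2026), $G$ is *$k$-identifiable* if $\delta(G)\ge 2k+1$. Thus $G$ tolerates about $\delta(G)/2$ errors.

We use two facts about a DAG $D$. The *family* of a vertex consists of the vertex and its parents. For a fixed pair $x,y$, let $\mathrm{An}(S)$ consist of $S\cup\{x,y\}$ and all their ancestors.

* **Moralization** (Lauritzen et al., 1990). Form the *moral graph* on $\mathrm{An}(S)$ by making the family of each of its vertices a clique. Then $f_D(S)=1$ exactly when $x$ and $y$ are connected in the moral graph after deleting $S$.
* **Weak transitivity** (Pearl, 1988). If both $S$ and $S+v$ d-separate $u$ from $y$, then $S$ d-separates $v$ from $u$ or from $y$.

We also use two inequalities for increasing events $E,E'$ about a uniformly random subset of a finite set. The Harris (1960) inequality states that $\Pr(E\cap E')\ge\Pr(E)\Pr(E')$. The BK inequality (van den Berg and Kesten, 1985) states that the random set has two disjoint subsets, one in $E$ and one in $E'$, with probability at most $\Pr(E)\Pr(E')$.

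## 3 Limits of $k$-Identifiability

In this section, we find a vertex whose membership in the conditioning set rarely matters, and then edit the network next to it.

Let $I(b)$ be the number of queries $(x,y,S)$ with $b\notin S\cup\{x,y\}$ and $f_G(S)\ne f_G(S+b)$. We say that a network $H$ is *squeezed at $b$* if the following holds for every query with $b\notin S\cup\{x,y\}$: the function $f_H$ agrees with $f_G$ on one of $S$ and $S+b$, and its value on the other lies between $f_G(S)$ and $f_G(S+b)$.

**Lemma 1.** *Suppose that a network $G$ has the following properties.*

*(a) For each pair $x,y$, there are pairwise orthogonal functions $\chi_b\colon 2^{V\setminus\{x,y\}}\to\{-1,1\}$, indexed by $b\ne x,y$, such that for all $S\not\ni b$,*
$$\chi_b(S+b)=-\chi_b(S)\quad\text{and}\quad \chi_b(S)\big(f_G(S)-f_G(S+b)\big)\ge0 .$$

*(b) For each vertex $b$, some non-equivalent network is squeezed at $b$.*

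*Then $\delta(G)\le\big(\frac1{2\sqrt n}+\frac2n\big)q$.*

*Proof.* By (a), the pair $x,y$ contributes $\sum_S (f_G(S)-\frac12)\chi_b(S)$ to $I(b)$, where $S$ ranges over all subsets of $V\setminus\{x,y\}$. By the Cauchy–Schwarz inequality and orthogonality, its contribution to $\sum_b I(b)$ is at most
$$\frac12\sum_S\Big|\sum_b\chi_b(S)\Big|\le \frac12\,2^{n-2}\sqrt{n}.$$
Hence some vertex $b$ has $I(b)\le q/(2\sqrt n)$.

A network $H$ squeezed at $b$ disagrees with $G$ on at most one of $S$ and $S+b$, and only if $f_G(S)\ne f_G(S+b)$. Adding the queries with endpoint $b$ gives
$$d(G,H)\le I(b)+2q/n. \tag{1}$$
The claim follows. ∎

### 3.1 Markov networks

**Theorem 1.** *Every undirected graph $G$ satisfies $\delta(G)\le\big(\frac1{2\sqrt n}+\frac2n\big)q=O(n^{3/2}2^n)$.*

*Proof.* Separation is monotone, so (a) holds with $\chi_b(S)=1$ for $b\notin S$ and $\chi_b(S)=-1$ for $b\in S$.

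For (b), let $H$ be obtained by deleting an edge at $b$. Then $f_H(S+b)=f_G(S+b)\le f_H(S)\le f_G(S)$. If $b$ is isolated, add an edge at $b$ instead. This changes only queries with endpoint $b$. ∎

### 3.2 Bayesian networks

In a DAG, conditioning on a vertex can both create and destroy connections. However, the direction of the effect is determined by the descendants of the vertex.

**Lemma 2.** *Let $b\notin S\cup\{x,y\}$. If $b\in \mathrm{An}(S)$, then $f_D(S+b)\le f_D(S)$. Otherwise, $f_D(S)\le f_D(S+b)$.*

*Proof.* In the first case the moral graph stays the same and one more vertex is deleted. In the second case the moral graph grows, and the newly deleted vertex was not in it before. ∎

**Lemma 3.** *For every DAG $D$ and every vertex $b$, adding or deleting one suitable arc gives a DAG $D'$ that is squeezed at $b$.*

*Proof.* Write $f=f_D$ and $f'=f_{D'}$, and let $\mathrm{An}$ refer to $D$. By moralization, deleting an arc never increases $f$. There are four cases.

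*Case 1: $b$ is isolated.* Add an arc out of $b$. The vertex $b$ is internal on no path and is a descendant of no other vertex, so only queries with endpoint $b$ change.

*Case 2: $b$ has a parent but no child.* Delete an arc into $b$. Since $b\notin\mathrm{An}(S)$, we have $f'(S)=f(S)$. Lemma 2 for $D'$ gives $f'(S)\le f'(S+b)\le f(S+b)$.

In the remaining cases, fix a child $c$ of $b$. We edit an arc into $c$. If $c\notin\mathrm{An}(S)$, then also $c\notin\mathrm{An}(S+b)$, and the edit changes neither moral graph. We may therefore assume that $c\in\mathrm{An}(S)$, so that $\mathrm{An}(S+b)=\mathrm{An}(S)$.

*Case 3: some parent $a$ of $b$ is not a parent of $c$.* Add the arc $(a,c)$. This preserves the ancestor relation and hence acyclicity. Every new moral edge joins two moral neighbors of $b$, and $b\notin S$, so $f'(S)=f(S)$. Lemma 2 for $D'$ gives $f(S+b)\le f'(S+b)\le f'(S)$.

*Case 4: every parent of $b$ is a parent of $c$.* Delete the arc $(b,c)$. For $S+b$, the ancestral set is unchanged and only moral edges at $b$ can disappear. Thus $f'(S+b)=f(S+b)$.

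For $S$, every vertex other than $b$ stays in the ancestral set, because a directed path $a\to b\to c$ can be shortened to $a\to c$. Every moral edge not incident to $b$ also survives, because the parents of $b$ belong to the family of $c$. Thus $f(S+b)\le f'(S)\le f(S)$. ∎

**Theorem 2.** *Every DAG $D$ satisfies $\delta(D)\le\big(\frac1{2\sqrt n}+\frac2n\big)q=O(n^{3/2}2^n)$.*

*Proof.* The edit in Lemma 3 changes the skeleton, so (b) holds.

For (a), define $\chi_b(S)$ as a product of two signs. The first is $1$ exactly when $b\notin S$. The second is $1$ exactly when $b$ has a proper descendant in $S\cup\{x,y\}$. The two displayed conditions of (a) then hold by Lemma 2.

Given two distinct vertices, one of them, say $b$, is not a descendant of the other, say $c$. Toggling the membership of $b$ in $S$ negates $\chi_b$ and preserves $\chi_c$. Hence these functions are orthogonal. ∎

## 4 Networks That Tolerate Many Errors

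A network tolerates many more than $2^n$ errors only if every change to it affects the answers for many pairs of vertices. We now give two families with this property.

### 4.1 Markov networks

The *triangular torus* $T_L$ has vertex set $(\mathbb Z/L\mathbb Z)^2$. Two vertices are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,-1)$.

**Theorem 3.** *Let $n=L^2$. Then $\delta(T_L)=n^{61/48+o(1)}\,2^n$ as $L\to\infty$.*

Since $61/48>1$, the torus remains identifiable even if the oracle lies on *every* query with an endpoint in a given set of $n^{13/48-o(1)}$ vertices. The edges among these vertices are then determined by their role in conditioning sets.

The link to percolation is the following identity. Let $U$ be a uniformly random subset of $V$, and call its vertices *open* and the others *closed*. Let $\Delta$ be the number of pairs in $U$ that are connected in exactly one of $G[U]$ and $H[U]$. Taking $S=V\setminus U$ gives
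$$d(G,H)=2^n\,\mathbb E\Delta. \tag{2}$$

The main obstacle is a graph $H$ that has an extra edge $uv$ and is otherwise arbitrary. The edge causes a disagreement when $u$ and $v$ are attached in $H$ to components that $G$ keeps apart. We can infer that a vertex is attached when it is pivotal for a connection, which has some small probability $p$. Requiring this of both $u$ and $v$ would cost $p^2$, which is too much. The next lemma pays only $p$. Its hypotheses describe two parallel Wheatstone bridges with middle elements $u$ and $v$.

**Lemma 4.** *Let $G$ and $H$ be graphs on $V$, and let $uv$ be an edge of $H$. Fix ten distinct vertices called switches: $u$, $v$, and four gates $a_w,a'_w,b_w,b'_w$ for each $w\in\{u,v\}$. Let $\omega$ and $B$ be disjoint sets of other vertices, let $x,y\in\omega$, and let $\xi$ be a uniformly random subset of $B$. Say that a set $X$ of switches connects in a graph if $x$ and $y$ are connected in the subgraph induced by $\omega\cup\xi\cup X$. Suppose that in $G$:*

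*(i) for every $\xi$, no set with at most one gate of $u$ and at most one gate of $v$ connects;*

*(ii) for each $w\in\{u,v\}$, with probability at least $p$, the sets $\{a_w,a'_w\}$, $\{b_w,b'_w\}$, and $\{a_w,w,b'_w\}$ are all inclusion-minimal connecting sets.*

*Then, with probability at least $p/3$, some set connects in exactly one of $G$ and $H$.*

*Proof.* Let $\varepsilon$ be the probability in question, and assume that $\varepsilon<p$. Fix $w$. With probability at least $p-\varepsilon$, the three sets in (ii) are minimal connecting sets in $H$ as well. Consider such a $\xi$.

Call a switch *outer* if $H$ has a path from it to $x$ or $y$ with all other vertices in $\omega\cup\xi$. An $x$–$y$ path for a minimal connecting set visits all of its switches. The first and the last of them are outer. A middle one is not outer, since otherwise another switch could be skipped. The first two sets therefore show that $a_w$ and $b'_w$ are outer, so $w$ lies between them on the path for the third set.

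Let $E(w,g,z)$ be the increasing event that $w$ is connected to $z$ in $H[\omega\cup\xi\cup\{w,g\}]$. Split the path at $w$. For one of the two orderings $(g_w,g'_w)$ of $\{a_w,b'_w\}$, the events $E(w,g_w,x)$ and $E(w,g'_w,y)$ have disjoint witnesses with probability at least $(p-\varepsilon)/2$. By the BK inequality, their probabilities $\alpha_w$ and $\beta_w$ satisfy $\alpha_w\beta_w\ge(p-\varepsilon)/2$.

Multiplying the inequalities for $u$ and $v$ shows that one of $\alpha_u\beta_v$ and $\alpha_v\beta_u$, say the first, is at least $(p-\varepsilon)/2$. By the Harris inequality, $E(u,g_u,x)$ and $E(v,g'_v,y)$ occur together with at least this probability. Then $\{g_u,u,v,g'_v\}$ connects in $H$ through the edge $uv$, but by (i) it does not connect in $G$. Hence $\varepsilon\ge(p-\varepsilon)/2$. ∎

The rest of the argument needs percolation estimates. We outline it here and give the complete proof in Appendix A.

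*Proof sketch of Theorem 3.* Large components of $T_L[U]$ have about $L^{91/48}$ vertices, and a given edge is the only link between two of them with probability about $L^{-5/4}$. Deleting the edge therefore gives $\mathbb E\Delta$ of order
$$L^{2\cdot 91/48-5/4}=L^{61/24}=n^{61/48}.$$
For the lower bound, a graph $H\neq T_L$ has a long extra edge, has a short extra edge, or is a proper subgraph of $T_L$. In the first case, we build the bridges of Lemma 4 from percolation clusters. In the other cases, we force a disagreement by changing the states of boundedly many vertices. ∎

### 4.2 Bayesian networks

For DAGs we use expanders. There is a constant $\gamma>0$ such that, for every large even $n$, some $14$-regular bipartite graph $F$ on $n$ vertices satisfies
$$|N(A)|\ge12|A|\quad\text{whenever } |A|\le\gamma n.$$
Indeed, a random regular bipartite graph has this property with high probability (Hoory et al., 2006, Theorem 4.16, applied to both sides). Let $D$ be obtained by orienting all edges from one side, the *sources*, to the other, the *sinks*.

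Given $S$, call a source *open* if it is outside $S$, and a sink *open* if it is in $S$. The other vertices are *closed*. In $D$, and in any DAG obtained from it by deleting arcs, a path is d-connecting exactly when all of its internal vertices are open.

Let $u\ne v$, and write $N[u]=N(u)\cup\{u\}$. A pair $(y,S)$ with $y\notin N[u]\cup\{v\}$ and $S\subseteq V\setminus\{u,v,y\}$ is a *probe* for $(u,v)$ if

* all vertices of $N(u)\setminus\{v\}$ are closed, and
* some $v$–$y$ path has all of its internal vertices open and outside $N[u]$.

**Lemma 5.** *There is a constant $c>0$ such that every pair $u\neq v$ has at least $cn2^n$ probes.*

*Proof.* Delete $N[u]\setminus\{v\}$ from $F$, declare $v$ open, and open every other vertex independently with probability $1/2$.

Let $A\ni v$ be a connected set of size $j\le\gamma n-1$. Expansion of $A\cup\{u\}$ shows that $A$ has at least $12(j+1)-j-15\ge8j$ neighbors outside $A\cup N[u]$. So $A$ is the open component of $v$ with probability at most $2^{-8j}$.

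There are at most $(14e)^j$ connected sets of size $j$ containing $v$ (see Alon et al., 2004), and $\sum_{j\ge1}(14e/256)^j<1/2$. The component of $v$ therefore contains $\Omega(n)$ other vertices $y$ in expectation. Independently, all of $N(u)\setminus\{v\}$ is closed with probability at least $2^{-14}$. ∎

**Theorem 4.** *For every large even $n$, there is a DAG $D$ on $n$ vertices with maximum degree $14$ and $\delta(D)=\Omega(n2^n)$.*

*Proof.* Let $D$ be as above, and let $D'$ be a DAG with $d(D,D')<cn2^n$. We show that $D'$ is equivalent to $D$.

Let $u$ and $v$ be non-adjacent in $F$. For each probe $(y,S)$, both $S$ and $S+v$ d-separate $u$ from $y$ in $D$, while $S$ does not d-separate $v$ from $y$. Distinct probes give disjoint triples of queries, so for some probe all three statements also hold in $D'$. By weak transitivity, this $S$ d-separates $u$ from $v$ in $D'$. In particular, the skeleton of $D'$ is a subgraph of $F$.

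Now let $u,w,v$ be a path in that skeleton. Its ends are non-adjacent in the bipartite graph $F$. The set $S$ just found blocks this path in $D'$, and it makes $w$ closed. If $w$ is a source of $D$, then $w\in S$, so $w$ is not a collider on the path in $D'$. If $w$ is a sink of $D$, then $w\notin S$, so $w$ is a collider. Hence $D'$ is equivalent to the subgraph $D''$ of $D$ that has the same skeleton as $D'$.

Suppose that $D''$ lacks an edge $uv$ of $F$. Take any probe $(y,S)$ for $(u,v)$, and add $v$ to $S$ if $v$ is a sink, so that $v$ is open. Then $u$ and $y$ are d-connected in $D$. They are d-separated in $D''$, where all neighbors of $u$ are closed. This gives $cn2^n$ disagreements, a contradiction. Thus $D''=D$. ∎

## 5 Concluding Remarks

We showed that no network tolerates a constant fraction of oracle errors, and that some networks of bounded degree are polynomially more robust than the empty graph. If the largest tolerance is written as $n^\beta 2^n$, our results place $\beta$ asymptotically in $[61/48,\,3/2]$ for Markov networks with square $n$, and in $[1,\,3/2]$ for Bayesian networks with even $n$.

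Closing these gaps remains open. By (1), attaining order $n^{3/2}2^n$ would require two vertices whose connectivity is, up to a constant factor, as sensitive as the majority function. This is close to the amplification problem studied by Dubiner and Zwick (1992). We also do not know whether some DAG tolerates $n^{1+\Omega(1)}2^n$ errors. Finally, our results concern identifiability only and do not give efficient learning algorithms at these error levels.

## References

* N. Alon, I. Benjamini, and A. Stacey. Percolation on finite graphs and isoperimetric inequalities. *Ann. Probab.* 32, 2004.
* J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *J. Appl. Probab.* 22, 1985.
* M. Dubiner and U. Zwick. Amplification and percolation. *FOCS*, 1992.
* P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. arXiv:2502.08531, 2025.
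* I. Feigenbaum et al. On the unlikelihood of d-separation. arXiv:2303.05628, 2023.
* C. Garban, G. Pete, and O. Schramm. The Fourier spectrum of critical percolation. *Acta Math.* 205, 2010.
* T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
* J. Harviainen, P. Parviainen, and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.
* S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.
* A. Hyttinen, F. Eberhardt, and M. Järvisalo. Constraint-based causal discovery: conflict resolution with answer set programming. *UAI*, 2014.
* H. Kesten. Scaling relations for 2D-percolation. *Comm. Math. Phys.* 109, 1987.
* S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks* 20, 1990.
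* G. F. Lawler, O. Schramm, and W. Werner. One-arm exponent for critical 2D percolation. *Electron. J. Probab.* 7, 2002.
* P. Nolin. Near-critical percolation in two dimensions. *Electron. J. Probab.* 13, 2008. Numbering follows arXiv:0711.4948.
* R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
* J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
* S. Smirnov and W. Werner. Critical exponents for two-dimensional percolation. *Math. Res. Lett.* 8, 2001.
* T. Verma and J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
* J. Wahl and J. Runge. Separation-based distance measures for causal graphs. arXiv:2402.04952, 2024.

## A Complete Proof of Theorem 3

Throughout, $G=T_L$. We write $a\lesssim b$ if $a\le L^{o(1)}b$ uniformly in all other parameters, including $H$, and $a\approx b$ if this holds in both directions. Non-integer coordinates are rounded.

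### A.1 Percolation estimates

Let $|z|$ denote the maximum norm on the torus, and let $\Lambda(z,R)$ be the box of radius $R<L/2$ around $z$. An *arm* of the annulus $\Lambda(z,R)\setminus\Lambda(z,r)$ is an all-open or all-closed path in it from a neighbor of the inner box to the boundary of the outer box. Let $A(z,r,R)$ be the event that there are four arms whose states alternate in cyclic order. We use the following known results.

**(P1) Exponents.** The annulus $\Lambda(z,R)\setminus\{z\}$ has an open arm with probability $\approx R^{-5/48}$ (Lawler et al., 2002). Moreover, $\Pr A(z,r,R)\approx((r+1)/R)^{5/4}$ (Smirnov and Werner, 2001). Uniformity in $r$ follows from quasi-multiplicativity (Nolin, 2008, Section 4).

**(P2) Crossings.** A rectangle of bounded aspect ratio has an open crossing in the long direction with probability bounded below by a positive constant. The same holds for closed crossings (Nolin, 2008, Corollary 3).

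**(P3) Arm separation** (Kesten, 1987; Nolin, 2008, Theorem 10). Fix a small $\eta>0$. Let $R\ge2r$ be large, and let $r$ be either zero or large. In the middle half of each side of the outer box, prescribe an interval of length $\eta R$. If $r>0$, prescribe intervals of length $\eta r$ on the inner box in the same way. At the cost of a constant factor in $\Pr A(z,r,R)$, we may require that the arms have prescribed alternating states, end in the intervals on corresponding sides, and have a *fence* at each such end.

To define a fence at an outer end, attach to the annulus there a rectangle of depth $\sqrt\eta R$ and breadth $2\eta R$. A fence is a crossing of this rectangle parallel to the side, in the state of the arm, that is joined to the arm within distance $\sqrt\eta R$ of its end. Inner ends are treated in the same way with $r$ in place of $R$. The case $r=0$ follows from that of a constant $r$ by fixing boundedly many states.

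### A.2 The upper bound

We apply (1) with $b=0$. Suppose that the state of $0$ decides whether $x$ and $y$ are connected. Consider the disjoint boxes around $0$, $x$, and $y$ with radii
$$\tfrac13\min(|x|,|y|),\qquad \tfrac13\min(|x|,|x-y|),\qquad \tfrac13\min(|y|,|x-y|).$$
The first box has two open arms that are not connected without $0$, so by planar duality it has four alternating arms. The other two boxes have an open arm each. By independence and (P1),
$$\frac{I(0)}{2^n}\lesssim\sum_{x,y}\big(|x|^{-5/4}+|y|^{-5/4}\big)\big(|x|^{-5/24}+|y|^{-5/24}+|x-y|^{-5/24}\big),$$
where $x,y$ range over distinct nonzero vertices. Since $5/4+5/24<2$, each of the six products sums to $O(L^{4-5/4-5/24})=O(L^{61/24})$. The term $2q/n=O(L^22^n)$ is smaller, so $\delta(G)\lesssim L^{61/24}2^n$.

By (2), it remains to prove that $\mathbb E\Delta\gtrsim L^{61/24}$ for every $H\ne G$.

### A.3 Drawings

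A *drawing* consists of axis-parallel segments, each marked open or closed, and of disjoint annuli called *junctions*. The connected pieces of the segments that run outside the junctions are *wires*. Around the wires we reserve disjoint *corridors*, which also lie outside the junctions. In our drawings, the width of each corridor is comparable to its length and to the sides of the junctions that it meets.

A drawing is *realized* if each corridor contains a connected set of vertices in the state of its wire, and each junction has four alternating arms that are joined to these sets on the corresponding sides.

**The outer drawing.** Fix a center $o$ and a radius $M$ between a large constant and $0.3L$. In coordinates centered at $o$, the outer drawing has the following parts.

* The junction $\Lambda(o,L/3)\setminus\Lambda(o,M)$, with open arms at the top and bottom and closed arms at the left and right. The arms end in the middle halves of the inner sides.
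* Two open *leads*, running vertically from its top and bottom sides to $z^\pm=(0,\pm0.37L)$.
* A closed *arch* from its left side to its right side, with corners $(-0.45L,0)$, $(-0.45L,0.45L)$, $(0.45L,0.45L)$, and $(0.45L,0)$.

If $M>L/6$, we omit the junction and prolong the leads and the arch straight to $\Lambda(o,M)$. Let $\lambda$ be the four-arm probability of the junction, with $\lambda=1$ if it is omitted. In both cases $\lambda\approx(M/L)^{5/4}$.

Let $Y^\pm$ be the set of open vertices of $\Lambda(z^\pm,L/400)$ that have an open path to the boundary of $\Lambda(z^\pm,L/100)$. Put $m=\mathbb E|Y^+|/2\approx L^{91/48}$. As part of realizing the outer drawing, we require that $|Y^\pm|\ge m$ and that all of $Y^\pm$ is joined to the corresponding lead.

Let $x\in Y^+$ and $y\in Y^-$. They are connected if open vertices join the two leads. They are disconnected if closed vertices join the two ends of the arch through $\Lambda(o,L/3)$, because this produces a contractible loop of closed vertices that winds around $x$ but not around $y$.

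**Lemma 6.** *The outer drawing, alone or together with the inner drawing of Section A.4, is realized with probability $\gtrsim$ the product of the four-arm probabilities of its junctions.*

*Proof.* Apply (P3) to each junction. Place the intervals where the wires arrive, and choose $\eta$ so small that the fences lie in the corridors. Drop the fences at ends that meet no wire. The resulting events are independent, and each is the intersection of an increasing and a decreasing event.

In each corridor, ask for crossings, in the state of the wire, of boundedly many rectangles of bounded aspect ratio. Choose the rectangles so that their crossings form a connected chain along the wire and traverse every possible fence rectangle in the direction of its depth. These crossings meet the fences. By (P2) and the Harris inequality, they exist with probability bounded below by a constant.

Using disjoint boxes around two vertices $z,z'$, (P1) gives
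$$\mathbb E|Y^\pm|^2\lesssim\sum_{z,z'}(1+|z-z'|)^{-5/24}\lesssim m^2 .$$
So $\Pr(|Y^\pm|\ge m)\gtrsim1$ by the Paley–Zygmund inequality. Ask also for an open circuit around $z^\pm$ in $\Lambda(z^\pm,L/100)\setminus\Lambda(z^\pm,L/200)$, which has constant probability by (P2). Let the chain along the lead reach $\Lambda(z^\pm,L/200)$, so that the circuit joins it to all of $Y^\pm$. We count the boxes $\Lambda(z^\pm,L/100)$ as parts of the open corridors.

Finally, condition on the states in the junctions. All remaining requirements are increasing in the open corridors and decreasing in the closed corridors, and these two sets of vertices are disjoint. Applying the Harris inequality in each of them and averaging proves the claim. ∎

### A.4 A long extra edge

Suppose that $H$ has an edge $uv$ with $r=|u-v|\ge r_0$, where $r_0$ is a constant large enough for the construction below. Put $\ell=r/100$. Use the outer drawing with $o$ at the midpoint of $u$ and $v$ and with $M=60\ell\le0.3L$. By symmetry, we may assume that $u=(-50,-h)$ and $v=(50,h)$ in units of $\ell$, where $|h|\le50$.

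**The inner drawing.** In the same units, the open segments are

* four columns $\{i\}\times[-54,54]$ for $i\in\{\pm48,\pm52\}$;
* two rails $[-52,52]\times\{\pm54\}$, joined to the top and bottom of $\Lambda(o,M)$ along the vertical axis;
* two horizontal rungs of length $4$, centered at $u$ and $v$.

The closed segments are

* two horizontal lines $[-54,54]\times\{\pm52\}$;
* five vertical lines $\{i\}\times[-52,52]$ for $i\in\{0,\pm50,\pm54\}$, the outermost two of which are joined to the left and right of $\Lambda(o,M)$ along the horizontal axis.

Open and closed segments cross only at $u$, at $v$, and at the eight points where a column meets a closed horizontal line. For each of these eight points, choose a *gate* within distance $\ell/10$ of it, and let $g$ denote the tuple of gates. For $w\in\{u,v\}$, let $a_w,a'_w$ be the upper and lower gates on the column immediately left of $w$. Let $b_w,b'_w$ be those on the column immediately right of $w$.

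Around each of the ten switches $z$, place the junction $B_z=\Lambda(z,\ell/2)\setminus\{z\}$. Corridors of half-width $\ell/4$ are then disjoint. Let $E_g$ be the event that the whole drawing is realized. It does not depend on the states of the switches. On $E_g$, an open switch joins its two open wires, and a closed switch joins its two closed wires.

On $E_g$, fix $x\in Y^+$ and $y\in Y^-$, and let $X$ be the set of open switches. We make three observations.

1. Suppose that $X$ has at most one gate of $u$ and at most one gate of $v$. For each $w$, both upper gates or both lower gates are closed. A closed route therefore crosses from left to right along the horizontal lines, changing level if necessary along the vertical line at $0$. So $X$ does not connect. This route avoids $B_u$ and $B_v$.
2. The sets $\{a_w,a'_w\}$, $\{b_w,b'_w\}$, and $\{a_w,w,b'_w\}$ connect along the open wires.
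3. The set $\{a_w,b'_w\}$ does not connect. A closed route passes through $a'_w$, up through $w$, and through $b_w$, and it passes the other two columns along a horizontal line.

The routes in observations 2 and 3 avoid $B_v$ when $w=u$, and they avoid $B_u$ when $w=v$.

**Applying Lemma 4.** Let $\pi=\Pr A(u,0,\ell/2)$, so that $\pi\lambda\approx L^{-5/4}$. Let $K_g$ be the event that all junctions other than $B_u$ and $B_v$ have four alternating arms. By Lemma 6, there is $\theta\gtrsim1$ such that $\Pr(E_g)\ge2\theta\pi^2\Pr(K_g)$ for all $g$.

Let $B=B_u\cup B_v$, and let $\omega$ be the set of open vertices that are neither switches nor in $B$. It determines $K_g$ and $Y^\pm$. Call $\omega$ *valid* if $\Pr(E_g\mid\omega)\ge\theta\pi^2$. This conditional probability is at most $\pi^2$ and vanishes outside $K_g$. Hence validity implies $K_g$, and
$$\Pr(\omega\text{ is valid})\ge\theta\Pr(K_g).$$

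Fix a valid $\omega$ and vertices $x\in Y^+$ and $y\in Y^-$. Observation 1 gives hypothesis (i) of Lemma 4.

Given the states in $B_u$, the event $E_g$ has conditional probability at most $\pi$. So with probability at least $\theta\pi$, the states in $B_u$ can be completed in $B_v$ to a configuration in $E_g$. For such states, the observations show that the three sets for $u$ are minimal connecting sets, regardless of the actual states in $B_v$. The same holds with $u$ and $v$ exchanged. Thus hypothesis (ii) holds with $p=\theta\pi$.

There are at least $m^2$ pairs $x,y$, and the switches have $2^{10}$ equally likely states. Lemma 4 gives
$$\mathbb E[\Delta\mid\omega]\ge\tau:=2^{-10}m^2\theta\pi/3 .$$
Let $\varphi$ be the conditional expectation of $\Delta$ given all states outside $B\cup\{u,v\}$. Its definition does not involve $g$. For a valid $\omega$, at least one of the $2^8$ states of the gates gives $\varphi\ge\tau$. Therefore
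$$\Pr(K_g\text{ and }\varphi\ge\tau)\ge2^{-8}\theta\Pr(K_g). \tag{3}$$

**Summing over the gates.** Let $W$ be the number of tuples $g$ for which $K_g$ holds. Summing (3) over $g$ and applying the Cauchy–Schwarz inequality gives
$$\Pr(\varphi\ge\tau)\gtrsim(\mathbb EW)^2/\mathbb EW^2 .$$

The variable $W$ is a product of independent factors. One is an indicator with mean $\lambda$. The others are $W_1,\dots,W_8$, where $W_j$ counts the candidates $z$ for the $j$th gate for which $A(z,0,\ell/2)$ holds. By (P1), $\mathbb EW_j\approx\ell^{3/4}$.

If two candidates $z,z'$ at distance $\rho\ge1$ are both counted, then the independent events $A(z,0,\rho/3)$, $A(z',0,\rho/3)$, and $A(z,2\rho,\ell/2)$ occur, where an empty annulus imposes no condition. By (P1), this has probability $\lesssim\rho^{-5/4}\ell^{-5/4}$. Summing over $z,z'$ gives $\mathbb EW_j^2\lesssim\ell^{3/2}$.

Hence $\Pr(\varphi\ge\tau)\gtrsim\lambda$, and
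$$\mathbb E\Delta=\mathbb E\varphi\gtrsim\tau\lambda\gtrsim m^2\pi\lambda\approx L^{61/24}.$$

### A.5 A short extra edge or a missing edge

Two cases remain. Either $H$ has an edge $uv\notin E(G)$ with $|u-v|<r_0$, or $H$ is a subgraph of $G$ that lacks an edge $uv$. The rotation $(i,j)\mapsto(-j,i+j)$ is an automorphism of $G$ of order six. Applying a power of it, we may assume that $v-u$ has bounded non-negative coordinates.

Let $\Lambda=\Lambda(u,M)$ for a sufficiently large constant $M$, and let $\omega=U\setminus\Lambda$. By Lemma 6, $\omega$ realizes the outer drawing with probability $\gtrsim L^{-5/4}$. Fix such an $\omega$ and vertices $x\in Y^+$ and $y\in Y^-$. Say that $X\subseteq\Lambda$ *connects* in a graph if $x$ and $y$ are connected in the subgraph induced by $\omega\cup X$.

It suffices to find a set $X$ that connects in exactly one of $G$ and $H$. Indeed, this gives $\mathbb E[\Delta\mid\omega]\ge2^{-|\Lambda|}m^2$ and hence $\mathbb E\Delta\gtrsim L^{61/24}$.

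The empty set does not connect in $G$, because the closed arms are then joined through $\Lambda$. The open arms end next to non-corner vertices $s$ and $t$ on the top and bottom sides of $\Lambda$. The two neighbors of $s$ outside $\Lambda$ are adjacent to each other, so the only component of $G[\omega]$ that $s$ touches is that of $x$. Likewise, $t$ touches only the component of $y$. We consider only sets $X$ that contain no other boundary vertex of $\Lambda$. Such a set connects in $G$ exactly when $G[X]$ contains an $s$–$t$ path.

**A missing edge.** Take an induced $s$–$t$ path through the edge $uv$. Its vertex set connects in $G$ but not in $G-uv$, and therefore not in $H$.

**A short extra edge.** Define a *bypass* of an induced path to be an induced path between two of its non-adjacent vertices, such that the internal vertices of the bypass are off the path and have no neighbors on it other than these two.

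Take a path with steps $(1,0)$ and $(0,1)$ that passes through $u$ and then $v$. Choose it to turn at $u$, at $v$, at the two vertices before $u$, and at the two vertices after $v$. The path is induced, because the coordinate sum increases by one at each step. Since $u$ and $v$ are non-adjacent, some vertex $w$ lies between them.

At each turn $z$, there is a direction $e\in\{(1,-1),(-1,1)\}$ such that $z+e$ has no neighbor on the path other than $z$. Consecutive turns have opposite directions, so some turn $z$ before $u$ has the same direction $e$ as $v$. The translate of the path by $2e$ has no neighbor on the path. Walk from $z$ to $z+2e$, along the translate to $v+2e$, and then to $v$. A shortest path within this walk is a bypass that ends at $v$ and skips $u$ and $w$. Symmetrically, there is a bypass that ends at $u$ and skips $w$ and $v$.

As $M$ is large, the path extends to an induced $s$–$t$ path, with vertex set $P$, for which both remain bypasses.

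Suppose that $G$ and $H$ have the same connecting sets. Then $P$ is a minimal connecting set in $H$, so a shortest $x$–$y$ path $\sigma$ in $H[\omega\cup P]$ visits all of $P$. Since $uv$ is an edge of $H$, the vertices $u$ and $v$ are consecutive on $\sigma$. Thus one of them lies between the other and $w$. By symmetry, assume that $v$ lies between $u$ and $w$.

Let $P'$ be the vertex set of the $s$–$t$ path that uses the bypass ending at $v$. Then $v\in P'$ and $u,w\notin P'$. In $G$, and hence in $H$, the only minimal connecting subsets of $P\cup P'$ are $P$ and $P'$. Let $\sigma'$ be an $x$–$y$ path in $H[\omega\cup P']$. By minimality, it visits $v$.

Cut $\sigma$ and $\sigma'$ at $v$ and exchange their second halves. Each of the two resulting $x$–$y$ walks misses $u$ or $w$, so each must contain all of $P'$. A vertex of $P'\setminus P$ is not on $\sigma$, so it must lie on both halves of the path $\sigma'$. This is impossible.

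Thus $\mathbb E\Delta\gtrsim L^{61/24}$ for every $H\neq G$. Together with (2) and Section A.2, this gives $\delta(T_L)=L^{61/24+o(1)}2^n=n^{61/48+o(1)}2^n$. ∎
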